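# The error threshold of convex optimization on every down-closed 0/1 polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much adversarial error a value oracle can have before convex optimization over a given polytope becomes intractable. For every down-closed 0/1 polytope $P\subseteq[0,1]^n$, we determine this threshold within a factor $O(\log n)$, for functions with values in $[0,1]$, feasible queries, and a small constant target accuracy. The threshold is $1/R(P)$, where $R(P)^2=\min_{x\in P}\sum_i 1/x_i$. Up to a factor of two, $R(P)$ is the Banach–Mazur distance from $P$ to a Euclidean ball. When $P$ also has constant correlation gap, as matroid and matching polytopes do, we determine the best approximation ratio for nonnegative concave maximization within a factor $O(\log^3 n)$. This holds for every relative error up to $1/2$ and every query budget above a fixed polynomial.

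## 1 Introduction

Suppose that we wish to minimize a convex function over a known polytope $P$, and that each evaluation of the function is slightly wrong. Singer and Vondrák [14] studied two versions of this problem:

- An **absolute** $\epsilon$-erroneous oracle for $f:P\to[0,1]$ returns $\tilde f(z)$ with $|\tilde f(z)-f(z)|\le\epsilon$.
- A **relative** $\epsilon$-erroneous oracle for $f\ge0$ returns $\tilde f(z)$ with $|\tilde f(z)-f(z)|\le\epsilon f(z)$.

The errors are otherwise arbitrary. Singer and Vondrák showed that error $n^{-1/2+\delta}$ already rules out efficient optimization over the cube. They also bounded the achievable approximation ratio under cardinality and assignment constraints. In the other direction, Belloni et al. [2] showed that error of order $1/n$ can be tolerated on any convex body. These results leave a factor of about $\sqrt n$ undetermined, and they do not say which feature of a polytope decides its place in that range.

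The three domains of [14] belong, up to an affine map, to one class: the convex hulls of set families closed under taking subsets. This class also contains the polytopes of matchings, forests, stable sets, knapsack solutions and matroid intersections. We study the whole class.

*Which polytopes make convex optimization robust to error?*

**Affine functions are not enough.** The hard instances of [14] are affine, and such instances cannot answer this question. Every polytope has at most $3(n+1)$ vertices that express each of its points as an affine combination with coefficient vector of Euclidean norm at most one [3]. Querying these vertices determines an affine function within $\epsilon\sqrt{3(n+1)}$. A lower bound for errors much smaller than $n^{-1/2}$ must therefore use nonlinear functions.

**Main Results.** Let $\mathcal I$ be a family of subsets of $[n]$ that contains all singletons and is closed under taking subsets. Let $P$ be the convex hull of its indicator vectors, and define

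$$R=R(P)=\Big(\min_{x\in P}\sum_{i=1}^n\frac1{x_i}\Big)^{1/2}.$$

This number lies between $\sqrt n$, attained by the cube, and $n$, attained by the simplex.

- For every such $P$ and every $\epsilon\le1/4$, minimizing a convex function $f:P\to[0,1]$ within $1/7$ requires $e^{\Omega(\epsilon R)}$ feasible queries, once $\epsilon R$ exceeds a constant. For relative errors, the bound also holds when infeasible nonnegative points may be queried (Theorem 3.1).
- For every such $P$, error $\delta^2/(1000R)$ allows accuracy $\delta$ with polynomially many queries. The algorithm is efficient whenever known convex functions can be optimized over $P$ (Theorem 3.2).
- For maximizing a nonnegative concave function with relative error $\epsilon\le1/2$, suppose that $P$ has constant correlation gap. With $q\ge n^C$ queries, for an absolute constant $C$, the best approximation ratio is within a factor $O(\log^3n)$ of

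$$\min\Big\{1,\ \min_{\emptyset\ne S\subseteq[n]}\frac{r(S)+\big(\sqrt{r(S)\ln q}+\ln q\big)/\epsilon}{|S|}\Big\}.$$

Here $r(S)$ is the largest size of a member of $\mathcal I$ contained in $S$ (Theorems 4.1 and 4.2).

For any fixed accuracy at most $1/7$, the error threshold thus lies between $\Omega(1/R)$ and $O(\log n/R)$. Up to the logarithm, it is $\sqrt k/n$ under a cardinality bound $k$, and $(\sum_v\deg(v)^2)^{-1/2}$ for the matchings of any graph. We do not close this logarithmic window, nor do we determine the dependence on an accuracy that tends to zero.

### 1.1 Related work

Adversarial evaluation errors go back to Nemirovsky and Yudin [12]. After [14] and [2], the closest work is that of Li and Risteski [11]. For Euclidean Lipschitz functions and accuracy $\delta$, they obtain the threshold $\max\{\delta^2/\sqrt n,\delta/n\}$ up to logarithms, with an algorithm that matches their lower bound on well-conditioned bodies. They raise the question of bounds for individual bodies. Pasechnyuk-Vilensky et al. [13] give bounds with explicit logarithmic factors on Euclidean balls. We keep the normalization of [14] by the range of the function, which is affine invariant. Horel and Singer [9] study the corresponding problem for submodular set functions.

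Our polynomial-time algorithm uses smoothed gradients in the manner of [7] and [11], in coordinates fitted to $P$. The main new ingredient is the lower bound showing that this method is nearly optimal on every polytope in the class. The passage from one query to many is taken from [14]. Clipping large coordinates is a familiar device in robust estimation [10]. Section 4 uses the correlation gap of Agrawal et al. [1], and the duality between a product-maximizing point and its weights from Csiszár et al. [6].

## 2 Preliminaries

**Optimization and convexity.** Throughout, $n\ge2$ and $P$ is as above. It is down-closed: if $0\le z'\le z$ and $z\in P$, then $z'\in P$. We write $z(S)=\sum_{i\in S}z_i$, so that $z(S)\le r(S)$ on $P$. Products $x\circ y$ and quotients $x/y$ of vectors are coordinatewise, and $t_+=\max(t,0)$.

Objectives are continuous and oracles are measurable. Algorithms may be randomized and adaptive, and they query points of $P$ unless stated otherwise. An algorithm is *efficient* if it uses polynomially many queries, arithmetic operations, and solutions of explicitly given convex programs over $P$. Such programs can be solved to any desired precision in polynomial time when linear optimization over $P$ takes polynomial time [8].

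**Claim 2.1.** *Let $f\ge0$ be concave on $P$. If $y\in P$, $z\in\frac12P$ and $z\ge\lambda y$ with $0\le\lambda\le\frac12$, then $f(z)\ge\lambda f(y)$.*

*Proof.* The point $y'=(z-\lambda y)/(1-\lambda)$ satisfies $0\le y'\le2z$, so it lies in $P$. Apply concavity to $z=\lambda y+(1-\lambda)y'$. $\square$

In particular, $f(\frac1{2n}\mathbf 1)\ge OPT/(2n)$, where $OPT=\max_Pf$. One query with relative error at most $1/2$ therefore determines $OPT$ within a factor $O(n)$.

**The parameter $R$.** The following optimality condition is used in both the lower bound and the algorithm.

**Claim 2.2.** *Let $x\in P$ minimize $\sum_i1/x_i$, and let $w_i=1/(Rx_i)^2$. Then $w\cdot z\le1$ for all $z\in P$. Moreover, there is a random set $U\in\mathcal I$ with $\Pr[i\in U]=x_i$ for all $i$, and $w(U)=1$ with probability one.*

*Proof.* First-order optimality gives $\sum_i(z_i-x_i)/x_i^2\le0$, that is, $w\cdot z\le w\cdot x=1$. Write $x$ as a convex combination of vertices, and let $U$ have the corresponding distribution. Since $w(U)\le1$ and $\mathbb E\,w(U)=1$, equality holds with probability one. $\square$

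Let $d(P)$ be the least $d$ such that $c+E\subseteq P\subseteq c'+dE$ for some points $c,c'$ and some ellipsoid $E$ centered at the origin. This is the Banach–Mazur distance from $P$ to a ball.

**Claim 2.3.** $R/2\le d(P)\le2R$.

*Proof.* Take $x$ from Claim 2.2 and $E=\{v:\sum_i(2v_i/x_i)^2\le1\}$. Then $x/2+E\subseteq P$ by down-closure. Also $P\subseteq2RE$, because $\sum_iz_i^2/x_i^2\le\sum_iz_i/x_i^2\le R^2$ on $P$.

Conversely, suppose that $c+E\subseteq P\subseteq c'+dE$ with $E=\{v:v^{\mathsf T}A^{-1}v\le1\}$. As $c+E$ lies in the nonnegative orthant, $A_{ii}\le c_i^2$. Hence $(A^{-1})_{ii}\ge1/A_{ii}\ge1/c_i^2$. For $U\in\mathcal I$, every signing of $\mathbf 1_U$ lies in $P-P\subseteq2dE$. Averaging the quadratic form over all signings gives $\sum_{i\in U}1/c_i^2\le4d^2$. Thus $\sum_iz_i/c_i^2\le4d^2$ on $P$, and the choice $z=c$ gives $R^2\le4d^2$. $\square$

**Chernoff bounds.** Let $X$ be a sum of independent variables in $[0,1]$ with $\mathbb EX\le m$, and let $0\le\theta\le1$. Then

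$$\Pr[X-\mathbb EX\ge\theta m]\le e^{-\theta^2m/3},\qquad\Pr[X-\mathbb EX\le-\theta m]\le e^{-\theta^2m/3}.\tag{1}$$

For independent uniform signs $\sigma_i$, a nonzero vector $a$ and $t>0$, Hoeffding's inequality gives

$$\Pr\Big[\Big|\sum_i\sigma_ia_i\Big|>t\Big]\le2e^{-t^2/(2\|a\|^2)}.\tag{2}$$

**Hiding an instance.** Both lower bounds end with the following argument from [14].

**Claim 2.4.** *Suppose that a random instance $(f,\tilde f)$ comes with a set of* typical *points, on which $\tilde f$ equals a fixed function $g$. Suppose that every fixed point is atypical with probability at most $p$. Then for every algorithm making $q$ queries, there is an instance on which it outputs an atypical point with probability at most $(q+1)p$.*

*Proof.* Fix the random choices of the algorithm and answer its queries by $g$. Its queries and output are then at most $q+1$ fixed points. With probability at least $1-(q+1)p$ all of them are typical, and in that case the run against $\tilde f$ is identical. Average over the algorithm's choices, and then fix an instance. $\square$

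## 3 Optimization over down-closed polytopes

### 3.1 The lower bound

**Theorem 3.1.** *Let $0<\epsilon\le1/4$. For every algorithm making $q$ queries in $\mathbb R_+^n$, there are a convex function $f:\mathbb R^n_+\to\mathbb R_+$ and an oracle $\tilde f$ with the following properties:*

1. *$f(P)\subseteq[0,1]$ and $\min_Pf=0$.*
2. *The oracle has relative error at most $\epsilon$ on $\mathbb R_+^n$, and absolute error at most $\epsilon$ on $P$.*
3. *The algorithm outputs a point of value less than $4/25$ with probability at most $6(q+1)e^{-\epsilon R/1600}$.*

Note that $4/25>1/7$. The idea is to hide a linear function with random signs, and to clip each coordinate so that a query gains little by concentrating on a few of them. Clipping also destroys the advantage of the hidden solution $u$. We restore that advantage by allowing the function to subtract a multiple of $u$ from its argument in exchange for a reward. At a typical query, subtracting any positive multiple costs at least as much as it earns, so the reward cannot be seen.

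*Proof.* The probability bound is trivial if $\epsilon R<16$. Otherwise let $k=\lceil\epsilon R/16\rceil$, so that $k\le\epsilon R/8$. Take $x,w$ from Claim 2.2.

**The hidden solution.** Draw independent copies $U_1,\dots,U_k$ of the random set in that claim. Choose independent uniform signs $\sigma_i$ for $i\in\bigcup_jU_j$, and set $\sigma_i=0$ elsewhere. Define

$$\bar u=\frac1k\sum_{j=1}^k\mathbf 1_{U_j},\qquad u_i=\begin{cases}\bar u_i&\text{if }\sigma_i=1,\\0&\text{otherwise.}\end{cases}$$

By down-closure, $u\in P$. Since $w\cdot\bar u=1$ and the signs are symmetric, the event $\mathcal E=\{w\cdot u\ge1/2\}$ has probability at least $1/2$. Our instance is drawn conditionally on $\mathcal E$.

**The function.** For $z\ge0$ write $s=s(z)=w\cdot z$. Let

$$\Psi(z,t)=\frac t4+\sum_iw_i\Big[\sigma_i(z_i-tu_i)-(1+\sigma_i)\big(z_i-tu_i-16sx_i\big)_+\Big].$$

Since $s$ is linear in $z$ and $1+\sigma_i\ge0$, the function $\Psi$ is jointly concave. Hence $\Phi(z)=\max_{0\le t\le1}\Psi(z,t)$ is concave. At $t=0$ we have

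$$\Psi(z,0)=G(z)+\sum_i\sigma_iw_i\min(z_i,16sx_i),\qquad G(z)=-\sum_iw_i(z_i-16sx_i)_+.\tag{3}$$

Define

- $f(z)=\frac45\big[(\frac14-\Phi(z))_++(s-1)_+\big]$,
- $g(z)=\frac45\big[\frac14-G(z)+(s-1)_+\big]$.

The function $f$ is convex and nonnegative, and $g$ does not depend on the random choices. By (3), $\Phi(z)\ge-s$ and $-s\le G(z)\le0$. As $s\le1$ on $P$, both $f$ and $g$ map $P$ into $[0,1]$. Finally, $\Phi(u)\ge\Psi(u,1)=1/4$, so $f(u)=0$.

**Typical points.** Call a coordinate $i$ *heavy* for $z$ if $z_i>16sx_i$. By the definition of $s$,

$$\sum_{i\text{ heavy}}w_ix_i\le\frac1{16}.$$

Call $z$ typical if

$$\sum_{i\text{ heavy}}w_i\bar u_i\le\frac18\qquad\text{and}\qquad\Big|\sum_i\sigma_iw_i\min(z_i,16sx_i)\Big|\le\frac{\epsilon s}5.\tag{4}$$

The origin is always typical. Fix $z\ne0$, and first work without conditioning on $\mathcal E$.

The first sum in (4) is an average of $k$ independent variables in $[0,1]$, each of mean at most $1/16$. By (1), the first condition fails with probability at most $e^{-k/48}$.

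For the second condition, fix $U_1,\dots,U_k$. Since $w_i^2x_i^2=w_i/R^2$, the squared coefficients of the random signs sum to at most

$$256s^2\sum_{i\in\bigcup_jU_j}w_i^2x_i^2\le\frac{256s^2k}{R^2}.$$

By (2), the second condition fails with probability at most $2e^{-\epsilon^2R^2/(12800k)}$. Our choice of $k$ makes the two failure probabilities sum to at most $3e^{-\epsilon R/1600}$. Conditioning on $\mathcal E$ at most doubles this bound.

**The value at a typical point.** Only coordinates with $\sigma_i=1$ change with $t$. If such a coordinate is not heavy, its term in $\Psi$ decreases at rate exactly $w_iu_i$. If it is heavy, its term increases at rate at most $w_iu_i$. For typical $z$, this gives

$$\Psi(z,t)-\Psi(z,0)\le t\Big(\frac14-w\cdot u+2\sum_{i\text{ heavy}}w_iu_i\Big)\le t\Big(\frac14-\frac12+\frac14\Big)=0.$$

Therefore $\Phi(z)=\Psi(z,0)$, and (3) and (4) imply $|\Phi(z)-G(z)|\le\epsilon s/5$. Using $G\le0$ and $\epsilon\le1/4$, we obtain

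$$|f(z)-g(z)|\le\frac4{25}\epsilon s,\qquad f(z)\ge\frac45\Big[\frac14-\frac s{20}+(s-1)_+\Big]\ge\frac4{25}\max(1,s).$$

Let $\tilde f$ equal $g$ at typical points and $f$ elsewhere. These two inequalities prove property 2. They also show that every point of value less than $4/25$ is atypical. Property 3 follows from Claim 2.4. $\square$

The concave function $1-f/2$ on $P$, with the oracle $1-\tilde f/2$, has relative error at most $\epsilon$. The same probability bound therefore applies to any algorithm that uses feasible queries to seek a ratio better than $23/25$ for concave maximization.

### 3.2 A matching algorithm

Theorem 3.1 rules out any given polynomial number of queries at error $O(\log n/R)$. We now show that this is optimal up to the logarithm.

**Theorem 3.2.** *Let $0<\delta<1$ and $\epsilon\le\delta^2/(1000R)$. There is an efficient algorithm, using $\mathrm{poly}(n,1/\delta)$ steps, that achieves each of the following with probability at least $2/3$:*

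1. *It minimizes a convex $f:P\to[0,1]$ within $\delta$, given an absolute $\epsilon$-erroneous oracle.*
2. *It maximizes a concave $f:P\to\mathbb R_+$ within a factor $1-\delta$, given a relative $\epsilon$-erroneous oracle.*

We use the following form of smoothed gradient ascent. Let $\eta\in[0,1]^n$ have independent coordinates with density $30t^2(1-t)^2$.

**Lemma 3.3.** *Let $D\subseteq\mathbb R^n$ be compact and convex, with diameter at most $\rho$. Let $h:D+[0,1]^n\to[0,\bar M]$ be concave, with an oracle of absolute error $\Delta\le\bar M$. For $\theta>0$, one can use $\mathrm{poly}(n,\rho,\bar M/\theta)$ queries and projections onto $D$ to find a point $\hat y\in D+[0,1]^n$ with*

$$\mathbb E\,h(\hat y)\ge\max_{y\in D}\mathbb E\,h(y+\eta)-\sqrt{40}\,\Delta\rho-\theta.$$

*Proof.* Extend $h$ by zero and put $F(y)=\mathbb E\,h(y+\eta)$. The density of $\eta$ is continuously differentiable on $\mathbb R^n$. Thus $F$ is differentiable, it is concave on $D$, and

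$$\nabla F(y)=\mathbb E[h(y+\eta)\psi(\eta)],\qquad\psi_i(\eta)=\frac2{1-\eta_i}-\frac2{\eta_i}.$$

The variables $\psi_i(\eta)$ are independent, with mean zero and variance $40$. Estimate the gradient by $v=\tilde h(y+\eta)\psi(\eta)$. By Cauchy–Schwarz, for every vector $a$,

$$|(\mathbb Ev-\nabla F(y))\cdot a|\le\sqrt{40}\,\Delta\|a\|.\tag{5}$$

Also $\mathbb E\|v\|^2\le V^2$, where $V^2=160n\bar M^2$.

Start at any $y_1\in D$. Let $y_{j+1}$ be the projection of $y_j+\lambda v_j$ onto $D$, where $v_j$ is a fresh estimate at $y_j$ and $\lambda=\rho/(V\sqrt T)$. If $y^*$ maximizes $F$ on $D$, then

$$2\lambda\,v_j\cdot(y^*-y_j)\le\|y_j-y^*\|^2-\|y_{j+1}-y^*\|^2+\lambda^2\|v_j\|^2.$$

Sum over $j\le T$ and take expectations. Concavity and (5) give

$$F(y^*)-\frac1T\sum_j\mathbb EF(y_j)\le\frac{\rho V}{\sqrt T}+\sqrt{40}\,\Delta\rho.$$

Choose $T\ge(\rho V/\theta)^2$ and return $\hat y=\frac1T\sum_jy_j+\frac12\mathbf 1$. By Jensen's inequality, $h(\hat y)\ge\frac1T\sum_jF(y_j)$. $\square$

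*Proof of Theorem 3.2.* In the first case replace $f$ by $1-f$ and set $M=1$. In the second case set $M=OPT$. In both cases we now maximize a concave function with values in $[0,M]$, under absolute error at most $\epsilon M$. By the remark after Claim 2.1, we know $M$ within a factor $O(n)$. This suffices to choose $\bar M\ge M$ and $\theta\le\delta M/9$ with polynomial ratio.

Take $x$ from Claim 2.2, let $\gamma=\delta/9$, and define

$$D=\Big\{\frac{1-\gamma}{\gamma}\cdot\frac zx:z\in P\Big\},\qquad h(y)=f(\gamma\,x\circ y).$$

Every query has the form $(1-\gamma)z+\gamma\,x\circ\eta$, so it is feasible. When $z$ is optimal, its value is at least $(1-\gamma)OPT$. For $z,z'\in P$, Claim 2.2 gives

$$\sum_i\frac{(z_i-z_i')^2}{x_i^2}\le\sum_i\frac{z_i+z'_i}{x_i^2}\le2R^2.$$

We may therefore take $\rho=\sqrt2R/\gamma$. By Lemma 3.3, the expected loss is at most

$$\Big(\gamma+\frac{\sqrt{80}\,\epsilon R}{\gamma}+\frac\delta9\Big)M\le\frac{\delta M}3.$$

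Markov's inequality completes the proof. $\square$

Both bounds extend to relaxations with bounded integrality gap. This is useful when optimization over $P$ itself is computationally hard.

**Corollary 3.4.** *Let $K$ be compact and convex with $P\subseteq K\subseteq\Gamma P$. Consider convex functions $K\to[0,1]$ with absolute error $\epsilon$ and queries in $K$. If $\epsilon\le\delta^2/(1000\Gamma R)$, polynomially many queries achieve accuracy $\delta$. If $\epsilon\le1/4$, every algorithm with $q$ queries has an instance on which it achieves accuracy $1/(14\Gamma)$ with probability at most $6(q+1)e^{-\epsilon R/1600}$.*

*Proof.* For the algorithm, replace $P$ by $K$ in the definition of $D$. This multiplies the bound on its diameter by $\Gamma$. For the lower bound, $s\le\Gamma$ on $K$, so the functions of Theorem 3.1 satisfy $f,g\le2\Gamma$ there. Divide both by $2\Gamma$. $\square$

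## 4 Optimization above the threshold

Above the threshold, one may still hope for a useful multiplicative approximation. In this section $f$ is concave and nonnegative, and the relative error satisfies $0<\epsilon\le1/2$. For $L\ge1$ define

$$\alpha(L,\epsilon)=\min\Big\{1,\ \min_{\emptyset\ne S\subseteq[n]}\frac{r(S)+(\sqrt{Lr(S)}+L)/\epsilon}{|S|}\Big\}.$$

We say that $P$ has *correlation gap at least $\kappa$*, where $0<\kappa\le1$, if the following holds for all $x\in P$ and $w\ge0$. When $X$ contains each $i$ independently with probability $x_i$,

$$\mathbb E\max\{w(U):U\subseteq X,\ U\in\mathcal I\}\ge\kappa\,w\cdot x.$$

Matroids satisfy this with $\kappa=1-1/e$ [4]. Matchings, a knapsack constraint, and intersections of a fixed number of matroids satisfy it with a positive constant $\kappa$ [5].

### 4.1 The lower bound

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Suppose that $P$ has correlation gap at least $\kappa$, and let $L\ge1$. For every algorithm making $q$ queries in $\mathbb R^n_+$, there is a nondecreasing concave $f:\mathbb R_+^n\to\mathbb R_+$, with a relative $\epsilon$-erroneous oracle, on which the algorithm finds a point of $P$ with value greater than $C\kappa^{-3}\alpha(L,\epsilon)\,OPT$ with probability at most $6(q+1)e^{-L}/\kappa$.*

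*Proof.* We may assume that $\alpha=\alpha(L,\epsilon)<1$. Let $S$ attain the minimum in its definition, and put

$$N=|S|,\qquad\tau=8/\kappa,\qquad\ell=3\tau L,\qquad m=r(S)+\ell.$$

If $N<\ell$, then $\alpha\ge\kappa/24$ and the claim is trivial for $C\ge24$. Assume that $N\ge\ell$.

Let $x\in P$ be supported on $S$ and maximize $\prod_{i\in S}x_i$. Set $w_i=1/(Nx_i)$ on $S$ and $w_i=0$ elsewhere. First-order optimality gives $w\cdot z\le w\cdot x=1$ for all $z\in P$.

**The hidden solution.** Put each $i\in S$ into a set $H$ independently with probability $p_i=\min(1,x_i+\ell/N)$. Let $\bar u_i=x_i/p_i$ on $H$, and $\bar u_i=0$ elsewhere. Then $\mathbb E\bar u=x$ and $w_i\bar u_i\le1/\ell$.

Form $X\subseteq H$ by keeping each $i\in H$ independently with probability $\bar u_i$. Overall, $X$ has independent coordinates with marginals $x$. Let $U\in\mathcal I$ be a subset of $X$ of maximum weight, and put $u=\mathbb E[\mathbf 1_U\mid H]$. Then $u\in P$, $u\le\bar u$ and $\mathbb E[w\cdot u]\ge\kappa$. Since $w\cdot u\le1$, the event $\mathcal E=\{w\cdot u\ge\kappa/2\}$ has probability at least $\kappa/2$. We draw the instance conditionally on $\mathcal E$. All expectations below are unconditional.

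**The function.** Write $s=w\cdot z$ and $b=\tau\sqrt{3mL}/N$, and let

$$\Psi(z,t)=\frac{\kappa t}4+\sum_{i\in H}w_i\min(z_i-tu_i,\ \tau sx_i).$$

Define

- $f(z)=\max_{0\le t\le1}\Psi(z,t)+bs/\epsilon$,
- $g(z)=\mathbb E\,\Psi(z,0)+bs/\epsilon$.

The function $f$ is concave and nondecreasing, and $f(z)\ge bs/\epsilon$. Moreover, $OPT\ge f(u)\ge\Psi(u,1)=\kappa/4$.

**Typical points.** Call $i\in S$ heavy if $z_i>\tau sx_i$. Call $z$ typical if

$$\sum_{i\text{ heavy}}w_i\bar u_i\le\frac\kappa4\qquad\text{and}\qquad|\Psi(z,0)-\mathbb E\,\Psi(z,0)|\le bs.$$

Both conditions hold if $s=0$, so fix $z$ with $s>0$.

The first sum, multiplied by $\ell$, is a sum of independent variables in $[0,1]$ with mean at most $\ell/\tau=3L$. By (1), it exceeds $6L=\kappa\ell/4$ with probability at most $e^{-L}$. Next,

$$\frac N{\tau s}\Psi(z,0)=\sum_{i\in H}\min\Big(\frac{z_i}{\tau sx_i},1\Big)$$

is a sum of independent variables in $[0,1]$ with mean at most $\sum_{i\in S}p_i\le m$. By (1) with $\theta=\sqrt{3L/m}$, the second condition fails with probability at most $2e^{-L}$. Conditionally on $\mathcal E$, the point is atypical with probability at most $6e^{-L}/\kappa$.

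**The value at a typical point.** The heavy terms of $\Psi$ do not increase with $t$. The other terms of the sum decrease at total rate at least $\kappa/2-\kappa/4$, which cancels the reward $\kappa t/4$. The maximum is therefore attained at $t=0$, and

$$|f(z)-g(z)|\le bs\le\epsilon f(z).$$

Returning $g$ at typical points and $f$ elsewhere is thus a valid oracle. A typical point of $P$ has value at most

$$\frac{\tau m}N+b+\frac b\epsilon=O(\kappa^{-2})\,\frac{r(S)+(\sqrt{Lr(S)}+L)/\epsilon}N=O(\kappa^{-2}\alpha).$$

Compare this with $OPT\ge\kappa/4$, and apply Claim 2.4. $\square$

### 4.2 A matching algorithm

The upper bound needs no assumption on the correlation gap.

**Theorem 4.2.** *For every $P$ and $L\ge1$, there is an algorithm that makes $n^{O(L)}$ feasible queries and achieves ratio $\Omega(\alpha(L,\epsilon)/\log^2n)$ with probability at least $2/3$. For $L=1$, the algorithm is efficient.*

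For constant $\kappa$ and a budget $q\ge n^C$, apply Theorem 4.1 with $L=\ln q+O(1)$ and Theorem 4.2 with $L=\Theta(\ln q/\ln n)$. Since $\alpha(\lambda L,\epsilon)\le\lambda\alpha(L,\epsilon)$ for $\lambda\ge1$, this gives the third result in the introduction.

We need a base point adapted to $r$, and a search method that benefits from extra queries. For the base point, cover $[n]$ greedily. Let $S_1=[n]$, let $I_j$ be a largest member of $\mathcal I$ inside $S_j$, and put $S_{j+1}=S_j\setminus I_j$, until no elements remain. Write $n_j=|S_j|$, $r_j=r(S_j)$ and $\Lambda=1+\ln n$. Define

$$c_i=\frac{r_j}{\Lambda n_j}\qquad(i\in I_j).$$

**Claim 4.3.** *We have $\sum_jr_j/n_j\le\Lambda$ and $c\in P$. Every $z\in P$ satisfies $\sum_jz(I_j)/r_j\le\Lambda$.*

*Proof.* Since $r_j=n_j-n_{j+1}$, the first sum is at most $\sum_{l\le n}1/l\le\Lambda$. Thus $c$ is a convex combination of the vectors $\mathbf 1_{I_j}$ and $0$. For the last assertion, $r_j\ge\max(1,z(S_j))$ gives

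$$\frac{z(I_j)}{r_j}\le\int_{z(S_{j+1})}^{z(S_j)}\frac{dt}{\max(1,t)}.$$

These integrals sum to at most $\Lambda$. $\square$

**Lemma 4.4.** *Let $Y\subseteq\mathbb R^n$ be finite, with diameter at most $\rho$. Let $h:\operatorname{conv}Y+[0,1]^n\to[0,\bar M]$ be concave, with a relative $\epsilon$-erroneous oracle. Suppose that $h\ge A$ on $y^\circ+[0,1]^n$ for some $y^\circ\in Y$, and that a number $0<A_0\le A$ is known. Then*

$$(4n)^{8\epsilon^2\rho^2}\cdot\mathrm{poly}(\log|Y|,\,1/\epsilon,\,\bar M/A_0)$$

*queries suffice to find a point of value at least $A/20$ with probability at least $9/10$.*

*Proof.* Let $\varphi$ be the Gaussian density with mean $\frac12\mathbf 1$ and covariance $I/(8\ln4n)$. A union bound shows that its mass $Z$ on $[0,1]^n$ is at least $1/2$. Let $\xi$ have this distribution conditioned on $[0,1]^n$. Put $F(y)=\mathbb E\,h(y+\xi)$ and $\tilde F(y)=\mathbb E\,\tilde h(y+\xi)$. Then $F$ is concave, $F(y^\circ)\ge A$, and $|\tilde F-F|\le\epsilon F$.

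At a current point $y\in\operatorname{conv}Y$, consider all candidates $y'\in(1-\epsilon)y+\epsilon Y$. If $z$ has density $\varphi(z-y)$, then

$$\tilde h(z)\,\mathbf 1\big[z-y'\in[0,1]^n\big]\,\frac{\varphi(z-y')}{Z\,\varphi(z-y)}$$

is an unbiased estimate of $\tilde F(y')$. A sample outside the domain of $h$ contributes zero and is not queried. The second moment of the estimate is at most

$$16\bar M^2\exp\big(8\ln(4n)\,\|y'-y\|^2\big)\le16\bar M^2(4n)^{8\epsilon^2\rho^2}.$$

The same samples serve all candidates. Taking medians of sample means, we estimate every $\tilde F(y')$ within $\epsilon A_0/24$ and move to the candidate with the largest estimate. The stated budget makes all estimates in $T=\lceil1/\epsilon\rceil$ rounds accurate with probability at least $9/10$.

On that event, comparison with the step toward $y^\circ$ gives

$$F(y_{j+1})\ge\frac{1-\epsilon}{1+\epsilon}\big[(1-\epsilon)F(y_j)+\epsilon A\big]-\frac{\epsilon A}{12}\ge\lambda F(y_j)+\frac{\epsilon A}4,$$

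where $\lambda=(1-\epsilon)^2/(1+\epsilon)$ lies in $[1-3\epsilon,1-\epsilon]$. From any starting point $y_0$,

$$F(y_T)\ge\frac{\epsilon A}4\cdot\frac{1-\lambda^T}{1-\lambda}\ge\frac{(1-1/e)A}{12}\ge\frac A{20}.$$

Return $y_T+\frac12\mathbf 1$, whose value is at least $F(y_T)$ by Jensen's inequality. $\square$

*Proof of Theorem 4.2.* We may assume that $\epsilon\ge1/n$, since $\alpha(L,1/n)=1$. Write $\alpha=\alpha(L,\epsilon)\ge1/n$ and $\beta=\alpha/(3200\Lambda^2)$.

Let $z^*$ be optimal. Obtain $u$ by rounding each coordinate of $z^*/2$ up to a multiple of $1/(2n)$. Then $u\le\frac12z^*+\frac1{2n}\mathbf 1$, so $u\in P$.

Let $B$ be the union of the sets $I_j$ for which $r_j<\alpha n_j/2$. Outside $B$ we have $c_i/8\ge\beta$. For $I_j\subseteq B$, put $s_j=\alpha\epsilon n_j/(4r_j)$. The definition of $\alpha$, applied to $S_j$, gives $\sqrt{Lr_j}+L\ge2s_jr_j$. Hence

$$\min(s_j^2,s_j)\le L/r_j.$$

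For $i\in I_j\subseteq B$, set $v_i=u_is_j/\Lambda$. Since $u_i/\Lambda\le1$, Claim 4.3 implies

$$\sum_{i\in B}\min(v_i^2,v_i)\le\frac L\Lambda\sum_j\frac{u(I_j)}{r_j}\le L.$$

Thus $J=\{i\in B:v_i>1\}$ has at most $L$ elements, and $\sum_{i\in B\setminus J}v_i^2\le L$.

Write $u_S$ for $u$ with the coordinates outside $S$ set to zero. The algorithm tries all $n^{O(L)}$ possibilities for $u_J\in P$. Consider the correct one, and define

$$D=\Big\{8\beta\frac zc:z\in P\Big\}\cap\Big\{y:\|y\|\le\frac{\sqrt L}{100\epsilon}\Big\},\qquad h(y)=f\Big(\frac{c\circ(\mathbf 1+y)}8+\beta u_J\Big).$$

The diameter of $D$ is at most $\rho=\sqrt L/(50\epsilon)$. For $y\in D+[-1,2]^n$, the argument of $f$ lies in $(3/8+2\beta)P\subseteq P$.

Since $8\beta u_i/c_i=v_i/(100\epsilon)$ on $B$, the point $y^\circ=8\beta u_{B\setminus J}/c$ belongs to $D$. For $y\in y^\circ+[0,1]^n$, the argument of $f$ lies in $\frac12P$ and dominates $\beta u\ge\beta z^*/2$. Claim 2.1 therefore gives

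$$h\ge A:=\beta\,OPT/2\qquad\text{on }y^\circ+[0,1]^n.$$

Let $Y\subseteq D$ consist of the points arising from vectors $z$ whose coordinates are multiples of $1/(2n)$. Then $y^\circ\in Y$ and $\log|Y|=O(n\log n)$. One initial query supplies $\bar M$ and $A_0$ with polynomial ratio. Lemma 4.4 now finds a point of value at least $A/20$ using $n^{O(L)}$ queries. Among the results for all guesses, return the one with the largest oracle value. This loses at most a factor of three.

For $L=1$ we use Lemma 3.3 instead. Let $M\ge A$ be the maximum of $h$ on $D+[0,1]^n$, attained at $y+a$ with $y\in D$ and $a\in[0,1]^n$. For any $\eta\in[0,1]^n$, the point $y+\eta$ is the midpoint of $y+a$ and a point of $D+[-1,2]^n$. Hence $h(y+\eta)\ge M/2$. With $\Delta=\epsilon M$ and $\theta=A_0/10$, Lemma 3.3 gives expected value at least

$$\Big(\frac12-\frac{\sqrt{40}}{50}-\frac1{10}\Big)M\ge\frac M4.$$

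The value is at most $M$, so it is at least $M/8$ with probability at least $1/7$. Twenty repetitions for each guess suffice. $\square$

## 5 Optimization over assignments, matchings and other families

We finish by evaluating the bounds. First, $R$ has a combinatorial description up to a logarithmic factor.

**Theorem 5.1.** *Let $\mu=\max_{S\ne\emptyset}|S|/\sqrt{r(S)}$. Then $\mu\le R\le(1+\ln n)\mu$. If the symmetries of $\mathcal I$ act transitively on $[n]$, then $R=n/\sqrt{r([n])}$, and $S=[n]$ attains the inner minimum in $\alpha(L,\epsilon)$.*

*Proof.* For $x\in P$, Cauchy–Schwarz gives $\sum_{i\in S}1/x_i\ge|S|^2/r(S)$. In the other direction, Claim 4.3 gives

$$R^2\le\sum_i\frac1{c_i}=\Lambda\sum_jn_j\le\Lambda\mu^2\sum_j\frac{r_j}{n_j}\le\Lambda^2\mu^2.$$

In the transitive case, averaging a largest member of $\mathcal I$ over the symmetries shows that $\frac{r([n])}n\mathbf 1\in P$. This gives $R^2\le n^2/r([n])$. It also gives $r(S)\ge|S|\,r([n])/n$, so each of the three terms in $\alpha$ is smallest at $S=[n]$. $\square$

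**Theorem 5.2.** *For the matching polytope of any graph,*

$$\frac12\sum_v\deg(v)^2\le R^2\le\sum_v\deg(v)^2.$$

*Proof.* At every vertex $v$, Cauchy–Schwarz gives $\sum_{e\ni v}1/x_e\ge\deg(v)^2$. Summing over $v$ proves the lower bound. For the upper bound, order the edges at random and keep each edge that precedes all adjacent edges. This matching contains $uv$ with probability at least $1/(\deg u+\deg v)$. The reciprocals of these probabilities sum to at most $\sum_v\deg(v)^2$. $\square$

The polytope of assignments of $m$ items to $k$ agents, studied in [14], becomes a partition matroid polytope when one coordinate is deleted from each block. We obtain the following thresholds, each up to a logarithmic factor.

| Domain | Error threshold |
|---|---|
| Cube $[0,1]^n$ | $1/\sqrt n$ |
| Subsets of $[n]$ of size at most $k$ | $\sqrt k/n$ |
| Assignments of $m$ items to $k\ge2$ agents | $1/(k\sqrt m)$ |
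| Forests in the complete graph on $m$ vertices | $m^{-3/2}$ |
| Matchings in any graph | $(\sum_v\deg(v)^2)^{-1/2}$ |
| Stable sets in an $n$-vertex, vertex-transitive graph with stability number $r$ | $\sqrt r/n$ |

For assignments, Theorem 4.1 shows that a ratio better than a sufficiently large constant times $1/k$ requires $e^{\Omega(\epsilon^2m)}$ queries. The bound of [14] is $e^{\Omega(\epsilon^2m/k)}$, for the sharper ratio $(1+\epsilon)/k$. For the simplex and constant relative error, polynomially many queries achieve only $O(\log n/n)$. The strongest ratio bound in [14] is $n^{-1/2+\delta}$.

Finally, the correlation gap cannot be omitted from Theorem 4.1. Take $m$ disjoint blocks of size $m$, and let $\mathcal I$ consist of the subsets of a single block. The points of $P$ that are constant on each block form an $m$-dimensional simplex. Replacing the coordinates of $z^*/2$ by their block maxima gives a point of this simplex with value at least $OPT/2$, by Claim 2.1. Theorem 3.2 therefore gives a $1/4$-approximation at error $\epsilon=1/(4000m)$, although $\alpha(L,\epsilon)\to0$ for $L=O(\log m)$. Theorem 3.1 still applies: with feasible queries, a ratio better than $23/25$ on this polytope requires error $O(m^{-3/2}\log m)$.
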